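\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{\Large \sc Query Matrices of Small Redundancy for the Hamming Oracle with Answers Modulo a Power of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
{\em
A binary $n$-vector is to be recovered from its inner products with $m$ binary queries fixed in advance, each answer being reduced modulo $q=2^s$. With one more query, Hamming distances modulo $2q$ supply these answers. The query ratio $m/n$ is at least $1/s$, and Vaishampayan's matrices approach this value. How small can the redundancy $sm-n$ be? For $q=m^\alpha$ with $0<\alpha<1/2$, his matrices have redundancy at least $m^{1/2+\alpha}/4$, and Lindstr\"om's construction gives $m^{h(\alpha)+o(1)}$, where $h$ is the binary entropy. We construct explicit matrices of redundancy at most $q^2m^{o(1)}$, uniformly in $q$. The exponent $2$ cannot be lowered in such a uniform bound. Among matrices that can be decoded one bit at a time from linear congruences, the resulting value $m^{2\alpha+o(1)}$ is optimal for each $\alpha$. For fixed $s$ our redundancy is $O((\log m)^{2\sqrt s+1})$, where the earlier constructions give orders $\sqrt m$ and $(\log m)^{s-1}$. For $q=4$ we determine the least redundancy exactly.
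}

\section{Introduction}
\label{sec-intro}
Let $x\in\{0,1\}^n$ be hidden. Given a query $y\in\{0,1\}^n$, the Hamming oracle reports the distance $d(x,y)$, and the overlap oracle reports the inner product $x\cdot y$. All queries are chosen before any answer is seen. They form the rows of a binary $(m,n)$ query matrix $Q$, and we want the answers to determine $x$ with a small query ratio $\rho=m/n$. Throughout, $\log$ has base $2$.

Vaishampayan~\cite{V} constructed, for every $s\ge2$, matrices that identify $x$ and whose ratio tends to $1/s$. These are his matrices of level $s-1$~\cite[Thms.~7 and 8]{V}. He deduces this main result from a stronger one~\cite[Thm.~6]{V}: the overlaps determine $x$ even when they are reduced modulo $q=2^s$. A reduced answer has $s$ bits, so in this strong form the limit $1/s$ is best possible. The distance from the limit is measured by the \emph{redundancy} $R=sm-n$, since
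\[
\rho=\frac1s+\frac{R}{sn}.
\]

With unreduced answers this is the classical coin weighing problem. Erd\H os and R\'enyi~\cite{ER} proved $\rho\ge(2-o(1))/\log n$, and Lindstr\"om~\cite{L64,L65} and Cantor and Mills~\cite{CM} attained that constant. The lower bound was recently refined by Cohen~\cite{Cohen}. Lindstr\"om's construction can also be run modulo $2^s$, and for small $q$ it is much better than that of~\cite{V}. These two give the best earlier bounds on $R$ that we know of. When $q$ is a power of $m$, both are polynomially larger than $q^2$.

We improve the strong form of Vaishampayan's theorem beyond both. Our main result, Thm.~\ref{thm:main}, gives for all $m$ and all $q=2^s\geq4$ an explicit matrix with
\begin{equation}
R\le q^2\,2^{O((\log\log m)^2)},\qquad\text{whence}\qquad \rho\le\frac1s+\frac{q^2}{n^{1-o(1)}}
\label{eqn:intro}
\end{equation}
is achievable. The table compares orders of redundancy. Here $0<\alpha<1/2$, and the binary entropy function satisfies $h(\alpha)>2\alpha$.
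\begin{center}
\begin{tabular}{l|c|c}
 & $q=m^{\alpha}$ & $s$ fixed\\ \hline
Vaishampayan~\cite{V} & at least $m^{1/2+\alpha}$ & $\sqrt m$\\
Lindstr\"om~\cite{L65}, run modulo $q$ & $m^{h(\alpha)+o(1)}$ & $(\log m)^{s-1}$\\
Thm.~\ref{thm:main} & $m^{2\alpha}(\log m)^{O_\alpha(1)}$ & at most $(\log m)^{2\sqrt s+1}$\\ \hline
Lower bound, successive decoding & $m^{2\alpha}$ & $\log m$
\end{tabular}
\end{center}
The lower bound $m^{2\alpha}$ is proved for successively decodable matrices (Definition~\ref{def:sd}), a class that contains all three constructions. For arbitrary matrices we prove that the exponent $2$ in the uniform bound (\ref{eqn:intro}) cannot be lowered, and that $R\ge\log(m+1)$. The last bound settles the case $q=4$ exactly. The improvement concerns reduced answers only. For unreduced answers our matrices reach the optimal ratio $(2+o(1))/\log n$, but they do not improve on~\cite{L65,CM}.

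Sec.~\ref{sec-prelim} fixes terminology, and Sec.~\ref{sec-gen} contains the lower bounds. The two earlier constructions are evaluated in Sec.~\ref{sec-dss}. Sec.~\ref{sec-back} introduces the generating lists from which our matrices are extracted. These lists are built from polynomials in Sec.~\ref{sec-alg-1} and made binary in Sec.~\ref{sec-alg-2}. Sec.~\ref{sec-decoding} gives the decoder and Sec.~\ref{sec-achievable} the main theorem. Examples and open questions follow in Secs.~\ref{sec-examples} and~\ref{sec-conclusions}.

\section{Preliminaries}
\label{sec-prelim}
From now on $s\ge2$, $q=2^s$ and $\Z_q=\Z/q\Z$. Angle brackets denote the subgroup generated by a set of vectors.

Let $w$ denote Hamming weight. The all-zero query to the Hamming oracle returns $w(x)$, and $2\,x\cdot y=w(x)+w(y)-d(x,y)$. Hence $m+1$ distances modulo $2q$ yield $Qx$ modulo $q$. All results below are stated for the overlap oracle.

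\begin{definition}
A binary $(m,n)$ matrix $Q$ is uniquely identifying (UI) modulo $q$ if $x\mapsto Qx \bmod q$ is injective on $\{0,1\}^n$. Equivalently, no nonzero $z\in\{-1,0,1\}^n$ has $Qz\equiv0 \pmod q$. The redundancy of $Q$ is $R=sm-n$.
\end{definition}
Such a matrix is also UI over the integers, and counting shows that $R\ge0$.

\begin{definition}
\label{def:sd}
A binary matrix is successively decodable (SD) modulo $q$ if its columns can be ordered as $g_1,\dots,g_n$ so that $g_i\notin\langle g_1,\dots,g_{i-1}\rangle$ in $\Z_q^m$ for every $i$.
\end{definition}
An SD matrix is UI modulo $q$. Indeed, a relation $Qz\equiv0$ would express the last column in the support of $z$ through earlier ones. Deleting columns preserves both properties.

\begin{example}
The columns $110$, $101$, $011$, $100$, in this order, form a $(3,4)$ matrix that is SD modulo $4$. The subgroups they successively generate have orders $4$, $16$, $32$ and $64$. The redundancy is $2$.
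\end{example}

We use one standard fact from the duality of finite abelian groups. If $H\le H'\le\Z_q^m$, then every homomorphism $H\to\Z_q$ has exactly $|H'/H|$ extensions to $H'$. The homomorphisms $\Z_q^m\to\Z_q$ are the maps $g\mapsto\xi\cdot g$ with $\xi\in\Z_q^m$.

\section{General Observations}
\label{sec-gen}
We begin with two bounds that assume nothing about decoding. The first uses a nonnegative trigonometric product, in the spirit of Elkies's bound for distinct subset sums~\cite{Elkies}. The second is the usual entropy form of the argument in~\cite{ER}.

\begin{theorem}
\label{thm:general}
Let $Q$ be a binary $(m,n)$ matrix that is UI modulo $q$. Then $R\ge\log(m+1)$. If $m\le q^2/(24s)$, then also $R\ge m$.
\end{theorem}
\begin{IEEEproof}
For $a\in\Z_q$ put
\[
\phi(a)=1+\frac{\cos((2a-1)\pi/q)}{\cos(\pi/q)}.
\]
As $q$ is even, an odd multiple of $\pi/q$ is at distance at least $\pi/q$ from $\pi$ modulo $2\pi$. Hence $\phi\ge0$. Also $\phi(0)=\phi(1)=2$, and $\phi(a)=1+\gamma\zeta^a+\bar\gamma\zeta^{-a}$, where $\zeta=e^{2\pi\sqrt{-1}/q}$ and $\gamma$ is a constant.

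Let $F(\xi)=\prod_{i=1}^n\phi(\xi\cdot g_i)$, where the $g_i$ are the columns of $Q$. Expanding the product gives one multiple of $\zeta^{\xi\cdot Qz}$ for each $z\in\{-1,0,1\}^n$. When we sum over $\xi\in\Z_q^m$, only $z=0$ survives, because $Q$ is UI modulo $q$. Thus $\sum_\xi F(\xi)=q^m$. Since $Q$ is binary, $F$ equals $2^n$ at zero and at each of the $m$ unit vectors. So $(m+1)2^n\le q^m$, which is the first claim.

For the second, let $x$ be uniform. Each entry of $Qx$ has variance at most $n/4$. An integer random variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+1/12))$~\cite{CT}. Using $n\le sm$ we get
\[
n\le\frac m2\log(6n)\le\frac m2\log\frac{q^2}{4}=(s-1)m .
\]
\end{IEEEproof}

At $m=\lfloor q^2/(24s)\rfloor$ the theorem gives $R\ge q^{2-o(1)}$. So no bound of the form $q^{2-\varepsilon}m^{o(1)}$ can hold for all $m$ and $q$. For SD matrices a bound of this size persists when $m$ is much larger than $q^2$.

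\begin{theorem}
\label{thm:sd}
Let $Q$ be a binary $(m,n)$ matrix that is SD modulo $q$, and let $I=\{-q/4+1,\dots,q/4\}\subset\Z_q$. Then
\begin{equation}
2^R=\#\{\xi\in\Z_q^m:\ \xi\cdot g\in I\text{ for every column } g \text{ of } Q\}.
\label{eqn:count}
\end{equation}
Consequently $R\ge u\log(m/u)$ for every integer $u$ with $1\le u\le m$ and
\[
u\le\max\Big\{\frac q4,\ \frac{q^2}{32\ln(4sm)}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
Order the columns as in Definition~\ref{def:sd}, and put $H_i=\langle g_1,\dots,g_i\rangle$. The group $H_i/H_{i-1}$ is cyclic, and its order $k_i$ is a power of two with $2\le k_i\le q$. A homomorphism $H_{i-1}\to\Z_q$ has $k_i$ extensions to $H_i$. Their values at $g_i$ form a coset of $(q/k_i)\Z_q$. Since $I$ consists of $q/2$ consecutive residues, exactly $k_i/2$ of these values lie in $I$. The right side of (\ref{eqn:count}) is therefore
\[
|\Z_q^m/H_n|\prod_{i=1}^n\frac{k_i}{2}=\frac{q^m}{2^n}=2^R .
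\]

It remains to find, for each set of $u$ coordinates, a vector $\xi$ counted in (\ref{eqn:count}) that has this set as its support. Then $2^R\ge\binom mu\ge(m/u)^u$. If $u\le q/4$, take the indicator vector of the set. Otherwise put independent uniform signs on the set. For a fixed column $g$, Hoeffding's inequality gives
\[
\Pr(|\xi\cdot g|\ge q/4)\le2e^{-q^2/(32u)}\le\frac1{2sm}.
\]
There are at most $sm$ columns, so some choice of signs works for all of them.
\end{IEEEproof}

In particular, if $q=m^{\alpha+o(1)}$ with $0<\alpha<1/2$ fixed, then every SD matrix has $R=\Omega_\alpha(q^2)$.

\section{Relation to Earlier Constructions}
\label{sec-dss}
Both earlier constructions rest on the distinct subset sums of $\{1,2,\dots,2^{s-1}\}$, and so does ours. Much denser sets with distinct subset sums are now known over the integers; see the account in~\cite{Chak}. Modulo $2^s$, however, the powers of two already waste nothing. The redundancy comes from simulating them with binary columns.

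The matrix of level $s-1$ in~\cite{V} is built in stages with $m_0\le\dots\le m_{s-1}=m$ rows, and it has $n=m_0+\dots+m_{s-1}$ columns. Thus $R\ge v$, where $v=m_{s-1}-m_{s-2}$. The last stage needs $m-v$ words of length $v$ and weight $q/2$, any two of which overlap in at most one place. Counting pairs of places gives $v(v-1)\ge(m-v)(q/2)(q/2-1)$. Hence, whichever code is used,
\[
R\ge\min\{m/2,\ q\sqrt m/4\}.
\]
The row operation in the decoder of~\cite{V} brings this matrix to the form $\left(\begin{smallmatrix}Q'&0&-(q/2)\mathrm{Id}\\0&\mathrm{Id}&*\end{smallmatrix}\right)$, where $Q'$ is the matrix of the previous level. Taking the middle block of columns first and the left block last shows, by induction, that it is SD modulo $q$.

The next construction is Lindstr\"om's~\cite{L65}, written for the modulus $q$.

\begin{construction}
\label{con:L}
Identify each of the integers $1,\dots,m$ with the set of positions of the ones in its binary expansion, and index the rows by these sets $X$. For each such set $S$ in increasing order, and for $i=\min(|S|,s)-1,\dots,0$, choose $T\subseteq S$ with $|T|=i+1$. Append the column that has a one in row $X$ exactly when $S\setminus T\subseteq X$ and $|T\cap X|$ is odd.
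\end{construction}

Let $b_S$ be the indicator vector of the rows $X\supseteq S$. The $b_S$ form a unitriangular basis of $\Z_q^m$. The column just described is
\[
\sum_{\emptyset\ne U\subseteq T}(-2)^{|U|-1}b_{(S\setminus T)\cup U}.
\]
Its $b_S$-coordinate is $\pm2^i$, whereas that of every earlier column is divisible by $2^{i+1}$. So the matrix is SD modulo $q$, with
\begin{equation}
R=\sum_{S=1}^m\max(s-|S|,0).
\label{eqn:L}
\end{equation}
For $m=2^r-1$ this equals $\sum_{i=1}^{s-1}(s-i)\binom ri$, which gives the second row of the table in Sec.~\ref{sec-intro}. For $q=4$, Thm.~\ref{thm:general} shows that nothing better exists.

\begin{corollary}
\label{cor:four}
The largest number of columns of a binary matrix with $m$ rows that is UI modulo $4$ is $2m-\lceil\log(m+1)\rceil$.
\end{corollary}
\begin{IEEEproof}
For $s=2$, the sum (\ref{eqn:L}) counts the powers of two up to $m$, and there are $\lceil\log(m+1)\rceil$ of them. Thm.~\ref{thm:general} gives the converse, since $R$ is an integer.
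\end{IEEEproof}

\section{Background for the Algebraic Constructions}
\label{sec-back}
We first allow entries larger than one. Put
\[
E_0=\{0,1\},\qquad E_j=\{-2^{j-1},\dots,2^{j-1}\}\quad(j\ge1).
\]
Then $E_j$ consists of $2^j+1$ consecutive integers, and $E_{j+1}=E_j-E_j$.

\begin{definition}
A $j$-list is a sequence $v_1,\dots,v_N$ in $\Z_q^m$ in which each term is labelled a seed or a step. Seeds are arbitrary. A step $v_i$ must be the reduction of a vector in $E_j^m$ and must satisfy $2v_i\in\langle v_1,\dots,v_{i-1}\rangle$. Let $\sigma_j(m)$ be the least number of seeds in a $j$-list that generates $\Z_q^m$.
\end{definition}

Clearly $\sigma_j(m)\le m$. Lists can be moved between coordinate sets. For any map $\pi:X\to Y$, the pullback $v\mapsto v\circ\pi$ is a homomorphism $\Z_q^Y\to\Z_q^X$ that creates no new entries. It therefore takes $j$-lists to $j$-lists. If $\pi$ is injective, the pullback deletes coordinates and is surjective. Hence $\sigma_j$ is nondecreasing.

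\begin{lemma}
\label{lem:extract}
There is a binary matrix with $m$ rows that is SD modulo $q$ and has $R\le s\,\sigma_0(m)$.
\end{lemma}
\begin{IEEEproof}
Take a generating $0$-list with $\sigma_0(m)$ seeds. As columns use, in order, those steps that lie outside the subgroup generated by all preceding terms. The resulting matrix is binary and SD. As we move along the list, each of its $n$ columns doubles the order of the generated subgroup, and the other steps leave it unchanged. Each seed multiplies it by at most $q$. Thus $q^m\le2^nq^{\sigma_0(m)}$.
\end{IEEEproof}

\section{A Basic Algebraic Construction}
\label{sec-alg-1}
The key identity in~\cite{V} is $E=CC^{tr}-2^i\,\mathrm{Id}$, where the rows of $C$ have weight $2^i$ and overlap in at most one place. It makes a binary matrix $E$ act as $-2^i\,\mathrm{Id}$ modulo the columns of $C$. We use this identity with two changes. We allow overlaps up to $t$, which permits far more rows. We also generate the columns of $C$ by shorter lists instead of paying for each of them. Our constant weight codes are the Reed--Solomon codes in the binary form of Kautz and Singleton~\cite{KS}. Write $c=q/2$.

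\begin{theorem}
\label{thm:rs}
Let $j\ge0$ and $t=2^j$, and let $p\ge c$ be a prime power. Then
\[
\sigma_j(p^{t+1})\le c\,\sigma_j(p).
\]
\end{theorem}
\begin{IEEEproof}
Index the coordinates by the $p^{t+1}$ polynomials of degree at most $t$ over $\F_p$. Fix distinct $a_1,\dots,a_c\in\F_p$. Take a $j$-list with $\sigma_j(p)$ seeds that generates $\Z_q^{\F_p}$. Pull it back along each of the $c$ maps $f\mapsto f(a_l)$, and concatenate the results. This gives a $j$-list with $c\,\sigma_j(p)$ seeds. Let $H$ be the subgroup it generates.

For each $l$ and each $b\in\F_p$, the group $H$ contains the indicator vector $\chi_{l,b}$ of $\{f:f(a_l)=b\}$. It therefore contains the all-ones vector $\mathbf 1$. Let $e_f$ be the unit vector at $f$, and let $\mu=\min E_j$. For $0\le i\le s-1$ define the integer vector
\begin{equation}
v_{f,i}=\mu\mathbf 1+\sum_{l=1}^{2^i}\chi_{l,f(a_l)}-2^ie_f .
\label{eqn:step}
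\end{equation}
Its entry at $f$ is $\mu$. Its entry at $f'\ne f$ is $\mu$ plus the number of $l\le2^i$ with $f'(a_l)=f(a_l)$, and that number is at most $t$. So every entry lies in $E_j$.

For each $f$ in turn, append $v_{f,s-1},v_{f,s-2},\dots,v_{f,0}$ to the list. Modulo $H$ we have $v_{f,i}\equiv-2^ie_f$. Hence $2v_{f,s-1}\in H$, and $2v_{f,i}-v_{f,i+1}\in H$ for $i<s-1$. All appended terms are thus valid steps. Finally $v_{f,0}\equiv-e_f$, so the list generates every unit vector.
\end{IEEEproof}

Start from $\sigma_j(c)\le c$ and apply the theorem $k$ times. All field sizes that occur are powers of $c$, hence of two. We obtain
\begin{equation}
\sigma_j\big(c^{(2^j+1)^k}\big)\le c^{k+1}\qquad(k\ge1).
\label{eqn:iter}
\end{equation}

\section{An Iterated Construction with Binary Entries}
\label{sec-alg-2}
By (\ref{eqn:iter}), $c^2$ seeds suffice once entries of size about $(\log m)/s$ are allowed. To return to binary entries we use the doubling idea that underlies~\cite{L65,CM}: the difference of two rows has twice the range of a single row.

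\begin{lemma}
\label{lem:double}
For all $j\ge0$ and $m\ge1$, we have $\sigma_j(2m)\le\sigma_j(m)+\sigma_{j+1}(m)$.
\end{lemma}
\begin{IEEEproof}
Take an optimal generating $j$-list for $\Z_q^m$, and replace each term $v$ by $(v,v)$. The result is a $j$-list that generates the diagonal subgroup $D$ of $\Z_q^m\times\Z_q^m$.

Now run through an optimal generating $(j+1)$-list for $\Z_q^m$. For a seed $v$, append the seed $(0,v)$. For a step $v$, write $v=b-a$ with $a,b\in E_j^m$, and append $(a,b)$. In both cases the new term is congruent to $(0,v)$ modulo $D$. The step conditions are therefore inherited, and the whole list generates $\Z_q^{2m}$.
\end{IEEEproof}

Repeating this lemma until the entry $q/2$ becomes available leads to a bound like (\ref{eqn:L}). We stop much earlier and finish with (\ref{eqn:iter}).

\begin{theorem}
\label{thm:explicit}
Let $r,k\ge1$ and $j\ge0$ be integers with $(s-1)(2^j+1)^k\ge r$. For every $m\le2^r$ there is a binary matrix with $m$ rows that is SD modulo $q=2^s$ and has
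\begin{equation}
R\le s\left[\sum_{i<j}\binom ri+\binom rj\Big(\frac q2\Big)^{k+1}\right]\le s\,(r+1)^j\Big(\frac q2\Big)^{k+1}.
\label{eqn:explicit}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $B=c^{k+1}$. The hypothesis says that $2^r\le c^{(2^j+1)^k}$. By (\ref{eqn:iter}) and monotonicity, $\sigma_j(2^a)\le B$ for all $a\le r$. We claim that
\begin{equation}
\sigma_{j-b}(2^a)\le\sum_{i<b}\binom ai+\binom abB\qquad(0\le a\le r,\ 0\le b\le j).
\label{eqn:pascal}
\end{equation}
The case $b=0$ has just been shown. If $a=0$ and $b\ge1$, the right side is $1$, and one seed suffices. If $a,b\ge1$, Lemma~\ref{lem:double} gives
\[
\sigma_{j-b}(2^a)\le\sigma_{j-b}(2^{a-1})+\sigma_{j-(b-1)}(2^{a-1}).
\]
Induction on $a$ and Pascal's identity now prove (\ref{eqn:pascal}). Take $a=r$ and $b=j$, use $\sigma_0(m)\le\sigma_0(2^r)$, and apply Lemma~\ref{lem:extract}. The second inequality in (\ref{eqn:explicit}) follows from $\sum_{i\le j}\binom ri\le(r+1)^j$.
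\end{IEEEproof}

No optimal list needs to be found in order to carry this out. One starts from lists of unit vectors, all labelled as seeds, and applies (\ref{eqn:step}) and the doubling rule. The columns are then selected by linear algebra over $\Z_q$.

\section{Decoding Rule}
\label{sec-decoding}
Let $g_1,\dots,g_n$ be the columns in SD order, and let $H_i=\langle g_1,\dots,g_i\rangle$. The quotient $H_i/H_{i-1}$ is cyclic of even order. So there is a homomorphism $H_i\to\Z_q$ that vanishes on $H_{i-1}$ and sends $g_i$ to $q/2$. Extend it to $\Z_q^m$, and represent it by a vector $\xi_i$. These vectors are computed once, by solving linear congruences.

Given $\omega=Qx\bmod q$, repeat the following for $i=n,n-1,\dots,1$:
\[
x_i=\begin{cases}0&\text{if }\xi_i\cdot\omega=0,\\1&\text{if }\xi_i\cdot\omega=q/2,\end{cases}
\qquad\text{then}\qquad\omega\leftarrow\omega-x_ig_i .
\]
At stage $i$ we have $\omega=\sum_{l\le i}x_lg_l$, so $\xi_i\cdot\omega=(q/2)x_i$ and the rule is correct. It uses $O(mn)$ operations in $\Z_q$.

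\section{Achievable Query Ratios}
\label{sec-achievable}
Choosing the parameters in Thm.~\ref{thm:explicit} gives our main result.

\begin{theorem}
\label{thm:main}
Let $m\ge4$, $r=\lceil\log m\rceil$, $s\ge2$ and $q=2^s$. Each of the following bounds is met by an explicit binary matrix with $m$ rows and $sm-R$ columns that is SD, and hence UI, modulo $q$.
\begin{enumerate}
\item[(a)] $R\le q^2(r+1)^{2+\log r}$.
\item[(b)] $R\le q^2(r+1)^{4+\log(1/\alpha)}$, provided that $q\ge m^\alpha$ with $0<\alpha\le1$.
\item[(c)] $R\le s\,q^2(r+1)^{e(s)}$, where
\[
e(s)=\min_{j\in\{0,1,2,\dots\}}\Big(j+\frac{s-1}{\log(2^j+1)}\Big).
\]
Moreover $e(s)\le2\sqrt s+1$ for all $s$, and $e(s)<s-1$ for $s\ge4$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If $q\ge m$, the identity matrix has $R=(s-1)m\le q^2$. So in (a) and (b) we may assume $s\le r$. Take $k=1$ and $j=\lceil\log(r/(s-1))\rceil$. Then (\ref{eqn:explicit}) gives $R\le q^2(r+1)^{j+1}$. Since $j\le1+\log r$, this proves (a). If $q\ge m^\alpha$, then $s-1\ge s/2\ge(\alpha/2)\log m\ge\alpha r/4$. Hence $j\le3+\log(1/\alpha)$, which proves (b).

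For (c), fix $j$ and take the least $k\ge1$ allowed in Thm.~\ref{thm:explicit}. Then $(2^j+1)^{k-1}\le r$, so
\[
(q/2)^{k-1}\le r^{(s-1)/\log(2^j+1)}.
\]
Substitute this in (\ref{eqn:explicit}) and minimize over $j$. The choice $j=\lceil\sqrt s\,\rceil$ shows $e(s)\le2\sqrt s+1$. The choice $j=1$ shows $e(s)\le1+(s-1)/\log3$, which is less than $s-1$ for $s\ge4$.
\end{IEEEproof}

Together with Thm.~\ref{thm:sd}, this determines the exponent of the second term in the number of queries for SD matrices.

\begin{corollary}
\label{cor:queries}
For every $n$ and every $q=2^s\geq4$, some binary matrix with $n$ columns and at most $n/s+q^2n^{o(1)}$ rows is SD modulo $q$. The $o(1)$ term is uniform in $q$. If $q=n^{\alpha+o(1)}$ with $0<\alpha<1/2$ fixed, the least number of rows of such an SD matrix is
\[
\frac ns+n^{2\alpha+o(1)} .
\]
\end{corollary}
\begin{IEEEproof}
Write the bound in Thm.~\ref{thm:main}(a) as $q^2\psi(m)$. The function $\psi$ is nondecreasing, and $\psi(n)=n^{o(1)}$. For $n\geq4$ put $m=\lceil(n+q^2\psi(n))/s\rceil$. If $m>n$, use the identity matrix of size $n$. Otherwise the theorem provides at least $sm-q^2\psi(m)\ge n$ columns, and we delete the surplus.

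For the lower bound, an optimal matrix has $n/s\le m\le n$, so $q=m^{\alpha+o(1)}$. Thm.~\ref{thm:sd} then gives $m-n/s=R/s\ge n^{2\alpha-o(1)}$.
\end{IEEEproof}

The range of useful moduli extends almost to $\sqrt m$. If $s$ is the largest integer with $q^2\psi(m)\le m$, then $s=(1/2-o(1))\log m$ and $n\ge(s-1)m$. This recovers the ratio $(2+o(1))/\log n$ of~\cite{L65,CM}.

\section{Example Constructions}
\label{sec-examples}
\begin{example}
Take $j=k=1$ and $m=(q/2)^3$, so that $r=3(s-1)$. The construction uses quadratic polynomials over the field with $q/2$ elements. It gives
\[
R\le s\big(1+3(s-1)m^{2/3}\big)=O(m^{2/3}\log^2m).
\]
At this modulus the matrices of~\cite{V} have $R=\Omega(m^{5/6})$, and Construction~\ref{con:L} has $R=m^{0.918\ldots+o(1)}$. Every SD matrix has $R=\Omega(m^{2/3})$.
\end{example}

\begin{example}
For ten-bit answers, $s=10$, the choice $j=3$ gives $R=O((\log m)^{5.84})$. Construction~\ref{con:L} has redundancy of order $(\log m)^9$, and the matrices of~\cite{V} have redundancy of order $\sqrt m$. Here and in the previous example, the gain over Construction~\ref{con:L} is asymptotic, and our bounds show it only for very large $m$.
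\end{example}

\begin{example}
The level-one matrices of sizes $(10,16)$ and $(1275,2500)$ in~\cite{V} are UI modulo $4$. By Corollary~\ref{cor:four}, the first is optimal for this modulus. With $1275$ rows, the optimum is $2539$ columns.
\end{example}

\section{Conclusions}
\label{sec-conclusions}
When answers are reduced modulo $q=2^s$, the query ratio can be brought within $q^2/n^{1-o(1)}$ of the counting bound $1/s$. The matrices are explicit and are decoded one bit at a time. They combine the constant weight identity of~\cite{V}, applied to codes with larger overlaps, with a truncated form of the classical doubling recursion. For $q=m^\alpha$ with $0<\alpha<1/2$, their redundancy is optimal among SD matrices up to a power of $\log m$.

Two questions remain open. We do not know whether the bound of Thm.~\ref{thm:sd} holds for all matrices that are UI modulo $q$. For fixed $s\ge3$, we do not know where the least redundancy lies between $\log m$ and $(\log m)^{e(s)}$.

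\end{document}
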